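# On the Optimal Error of Selection Mechanisms with Pure Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection mechanism reduces a sensitive dataset to one of finitely many outcomes. Under pure differential privacy (DP), the general-purpose method for choosing among $e^B$ outcomes has error of order $B/\epsilon$, and the standard lower bound is the packing argument. We show that the packing argument is nearly tight for every statistic with values in a metric space. Whenever it does not rule out error $r$, every selection problem with Lipschitz losses can be solved with error $r$, up to factors $2^{O(\sqrt{\log B})}$ in error and privacy. For $d$ bounded statistical queries over a universe of size $M$ the result is sharper. Any rule with $e^B$ outcomes can be evaluated with pure DP on query answers that are off by $O(\sqrt{B\log d\log M}\,\log B/\epsilon)$ records, whatever the size of the dataset. This is optimal up to the factor $\log B$. For top-$k$ selection under arbitrary constraints we remove that factor. Our mechanism alternates an exponential tilt, which is accurate but not private enough, with a likelihood envelope, which restores privacy. It is not computationally efficient.

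## 1 INTRODUCTION

Many private analyses compute a large collection of statistics and publish only a decision: the busiest days, a set of features, or a spanning tree. Differential privacy (Dwork et al., 2006) should then charge for the decision and not for all the statistics behind it. Report Noisy Max and Above Threshold do this when the decision is a single index.

Lebensold et al. (2024) showed that a discrete output can also strengthen the type of guarantee. With bounded queries, the Gaussian versions of these two mechanisms satisfy pure DP and pure ex-post DP respectively, although Gaussian noise alone gives neither. Their bounds add up linearly over repeated selections. They therefore give up a main attraction of Gaussian noise, which is an error that grows like the square root of the amount released.

This suggests a general question: *how accurate can a pure DP mechanism be, if all we know about the decision is that it has $e^B$ possible values?* Two generic answers exist. The exponential mechanism (McSherry and Talwar, 2007) has error $O(B/\epsilon)$ and uses nothing about the statistics except their sensitivity. Alternatively, one can release all the statistics and decide afterwards. For $d$ statistical queries on $n$ records from a universe of size $M$, this has error $O(\sqrt{n\log d\log M/\epsilon})$ (Fitzsimons, 2026) and gains nothing from the decision being small.

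**Contributions.** We answer the question up to subpolynomial factors for every statistic, linear or not. The answer is determined by how many well-separated values the statistic can take after changing $R$ records, for $R\le B/\epsilon$ (Theorem 6). Thus packing is essentially the only obstruction to pure private selection.

For statistical queries, the same mechanism has error $O(\sqrt{B\log d\log M}\,\log B/\epsilon)$ for an arbitrary decision rule (Theorem 7). The rule need not be an optimization problem, and need not split into smaller selections. Ignoring logarithms, this improves on both generic answers throughout the range $1\ll B\ll\epsilon n$.

Finally, for choosing a set of $k$ queries from an arbitrary family of feasible sets, we determine the optimal worst-case error up to a constant factor (Theorems 3 and 8).

## 2 PRELIMINARIES

**Differential Privacy.** The set of datasets $\mathcal X$ carries a symmetric neighboring relation $\simeq$. We assume that the resulting graph is connected and write $\operatorname{dist}$ for its path metric. A mechanism with a finite output set $\mathcal Y$ is a family $Q=(Q_D)_{D\in\mathcal X}$ of distributions on $\mathcal Y$. Logarithms are natural unless a base is shown.

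**Definition 1** (Pure DP and bounded range; Dwork et al., 2006; Durfee and Rogers, 2019). A mechanism $Q$ is *$\epsilon$-DP* if $Q_D(y)\le e^\epsilon Q_{D'}(y)$ for all $y$ and $D\simeq D'$. A mechanism with full support has *$\lambda$-bounded range* ($\lambda$-BR) if, for all $y,y'$ and $D\simeq D'$,
$$
\frac{Q_D(y')}{Q_D(y)}\le e^{\lambda}\,\frac{Q_{D'}(y')}{Q_{D'}(y)}. \tag{1}
$$

A $\lambda$-BR mechanism is $\lambda$-DP. For arbitrary datasets, (1) holds with $\lambda\operatorname{dist}(D,D')$ in place of $\lambda$.

**Exponential Tilting.** We use the standard analysis of the exponential mechanism with a data-dependent base measure.

**Lemma 2.** Let $\eta>0$ and $P_D(y)\propto Q_D(y)e^{-\eta s_D(y)}$.

1. If $Q$ is $\lambda$-BR and $|s_D(y)-s_{D'}(y)|\le\Delta$ for all $y$ and $D\simeq D'$, then $P$ is $(\lambda+2\eta\Delta)$-BR.
2. If $Q_D(s_D\le a)\ge e^{-h}$, then $P_D\big(s_D>a+(h+t)/\eta\big)\le e^{-t}$ for all $t\ge0$.

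The first part holds because normalizing constants cancel in (1). For the second, the normalizing constant is at least $e^{-h-\eta a}$, and the event has unnormalized mass at most $e^{-\eta a-h-t}$.

**Selection Problems.** A *statistic* is any map $q:\mathcal X\to E$ into a metric space $(E,\rho)$. A *selection problem* consists of a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$ and a $1$-Lipschitz loss $\ell_y:E\to\mathbb R$ for each $y\in\mathcal Y$. We write
$$
B=\log|\mathcal Y|,\qquad \operatorname{err}_D(y)=\ell_y(q(D))-\min_{y'}\ell_{y'}(q(D)).
$$

This covers every *decision rule* $f$ from $E$ onto $\mathcal Y$, however irregular. Take $\ell_y(z)=\rho(z,f^{-1}(y))$. Then $\operatorname{err}_D(y)<\alpha$ means that $y=f(z)$ for some $z$ with $\rho(z,q(D))<\alpha$. We call this the *backward error*. It is the kind of accuracy obtained by adding noise to the queries and then applying $f$.

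**Statistical Queries.** In this special case a dataset is a finite multiset of records from a universe of size $M\ge2$, and neighbors differ by adding or removing one record. Each record $x$ has a vector $v_x$ in a normed space $E$, and $q(D)=\sum_{x\in D}v_x$. Let $T>0$ be such that
$$
\mathbb E\Big\|\sum_{j=1}^s\sigma_jv_{x_j}\Big\|\le T\sqrt s\qquad\text{for all }s\text{ and }x_1,\dots,x_s, \tag{2}
$$
where the $\sigma_j$ are independent uniform signs. In particular $\|v_x\|\le T$. The main example is that of *$d$ bounded queries*, where $v_x\in[-1,1]^d$, the norm is $\ell_\infty$, and $T=\sqrt{2\log(2d)}$. For vectors in the unit ball of a Hilbert space we can take $T=1$.

## 3 PURE PRIVATE SELECTION MECHANISMS

We first treat linear losses, where a direct argument works. We then introduce the mechanism for the general case. All proofs are in the appendix.

### 3.1 Warm-Up: Constrained Top-$k$

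**Theorem 3** (Linear Losses). Consider $d$ bounded statistical queries. Let $\mathcal Y$ be a finite subset of the $\ell_1$ unit ball, and let $\ell_y(z)=-\langle z,y\rangle$. There is an $\epsilon$-DP mechanism whose expected error on every dataset is
$$
O\Big(\sqrt{B\log(2d)\log M}\,/\epsilon\Big).
$$

The mechanism clusters candidates on which every record has nearly the same effect. It selects a cluster, then a subcluster, and so on, and the sensitivity halves at each level.

This relies on the effect of a record on a candidate being the same at every dataset. For a general loss the effect depends on the dataset, so the clusters cannot be fixed in advance.

### 3.2 The Iterated Envelope Mechanism

We will cover the values of the statistic instead of the candidates.

**Definition 4** (Local Covering Number). For $R,r\ge0$, let $N(R,r)$ be the supremum over $D$ of the least number of closed balls of radius $r$ that cover
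$$
\{q(D'):\operatorname{dist}(D,D')\le R\}.
$$

These covers depend on the private dataset, so a mechanism cannot use them as its candidate set. A fixed net of $E$ does not solve the problem either, since exponentially many net points can lie near a single value $q(D)$. In Algorithm 1 the covers appear only in the analysis.

> **Algorithm 1: Iterated Envelope**
>
> **Input:** a selection problem and positive parameters $\eta_j,\kappa_j$ for $0\le j<m$.
>
> Let $Q^0_D$ be uniform on $\mathcal Y$, and let $\lambda_0=0$.
>
> **For** $j=0,\dots,m-1$, define for every dataset $D$:
>
> 1. *Tilt:* $P^j_D(y)\propto Q^j_D(y)\,e^{-\eta_j\ell_y(q(D))}$.
> 2. *Envelope:* $G^j_D(y)=\sup_{D'}e^{-(\lambda_j+\kappa_j)\operatorname{dist}(D,D')}P^j_{D'}(y)$.
> 3. *Normalize:* $Q^{j+1}_D\propto G^j_D$, and $\lambda_{j+1}=2(\lambda_j+\kappa_j)$.
>
> **Return** the mechanism $Q^m$.

Call a mechanism $Q$ *$(a,h)$-accurate* if $Q_D(\operatorname{err}_D\le a)\ge e^{-h}$ for every $D$. The uniform mechanism is $(0,B)$-accurate. Each round reduces $h$ in exchange for an increase in $a$.

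**Lemma 5** (One Round). Every $Q^j$ is $\lambda_j$-BR. Suppose that $Q^j$ is $(a,h)$-accurate, and that for some $w\ge0$ and every integer $i\ge1$ there is an $r_i\ge0$ with
$$
\min\big\{|\mathcal Y|,\ N(i/\kappa_j,r_i)\,e^{2\eta_jr_i}\big\}\le e^{w+i/2}. \tag{3}
$$
Then $Q^{j+1}$ is $\big(a+(h+1)/\eta_j,\ w+2\big)$-accurate.

Two features make the iteration work. The privacy parameter does not depend on $\eta_j$, so the tilt can be much stronger than the exponential mechanism allows. Also, the new value of $h$ does not depend on the old one. The price is that the privacy parameter doubles in every round, so we use few rounds and finish with one ordinary exponential mechanism.

### 3.3 Packing Is Nearly Tight

We say that the *packing condition* holds at $(\epsilon,r)$ if
$$
\min\{N(R,r),|\mathcal Y|\}\le e^{\epsilon R}\qquad\text{for all }R\ge0. \tag{4}
$$
It depends only on the statistic and the number of candidates. It is automatic for $R\ge B/\epsilon$.

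**Theorem 6** (Characterization of Pure Private Selection). Fix any statistic $q$, a candidate set $\mathcal Y$, $r>0$ and $0<\epsilon\le1/2$. Let $b=\max\{B,1\}$.

1. If (4) fails, there are $1$-Lipschitz losses for which every $(\epsilon/2)$-DP mechanism, on some dataset, has error greater than $r$ with probability more than $1/4$.
2. If (4) holds, then for all $1$-Lipschitz losses and every integer $m\ge1$ there is a $2^{m+2}\epsilon$-DP mechanism with the following guarantee. For every dataset and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$
\operatorname{err}_D(y)\le\big(8m\,b^{1/m}+28+8\log(1/\beta)\big)\,r.
$$

With $m\approx\sqrt{\log_2 b}$, the two parts match up to factors $2^{O(\sqrt{\log b})}$. Here $\log b$ is only doubly logarithmic in the number of candidates. For any fixed $\gamma>0$, one can instead lose a constant factor in privacy and $O(b^\gamma)$ in error.

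### 3.4 The Square-Root Rate for Statistical Queries

For statistical queries, Maurey's sampling argument gives $N(R,2TR/\sqrt s)\le(2M+1)^s$ for every integer $s\ge1$. Having covers at all scales lets $h$ fall doubly exponentially, so $O(\log\log B)$ rounds suffice.

**Theorem 7** (Arbitrary Rules on Statistical Queries). Let $q$ be a statistical query satisfying (2), and let $\mu=\log(2M+1)$. For every selection problem and $\epsilon>0$ there is an $\epsilon$-DP mechanism with the following guarantee. For every dataset and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$
\operatorname{err}_D(y)\le\frac{CT}{\epsilon}\Big(\sqrt{B\mu}\,\log\big(2+B/\mu\big)+\log(1/\beta)\Big),
$$
where $C$ is a universal constant.

In particular, every decision rule on $d$ bounded queries has an $\epsilon$-DP implementation with expected backward error $O\big(\sqrt{B\log(2d)\log M}\,\log(2+B)/\epsilon\big)$.

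All three factors under the square root are necessary, already for unconstrained top-$k$.

**Theorem 8** (Lower Bound). There are universal constants $C,c>0$ such that the following holds. Let $k\ge\log M$, $d\ge Ck^2$, $M\ge C(k\log d)^2$ and $0<\epsilon\le1$. There are vectors $v_x\in\{-1,1\}^d$ such that every $\epsilon$-DP mechanism returning a $k$-subset $y\subseteq[d]$ satisfies, on some dataset $D$,
$$
\max_{|y'|=k}\sum_{i\in y'}q_i(D)-\mathbb E\sum_{i\in y}q_i(D)\ \ge\ \frac{c\,k^{3/2}\log d\,\sqrt{\log M}}{\epsilon}.
$$

Dividing by $k$ makes the losses $1$-Lipschitz, and here $B\le k\log d$. So in this range Theorem 3 is optimal up to a constant, and Theorem 7 is optimal up to the factor $\log(2+B/\mu)$.

## 4 APPLICATIONS

In this section $d\ge2$, errors are in expectation, and query values are unnormalized sums.

**Combinatorial Selection.** Let $\mathcal F$ be any family of $k$-subsets of $d$ bounded statistical queries, such as the perfect matchings or the tours of a graph. Theorem 3, applied to the vectors $\mathbf 1_S/k$, returns a feasible set whose total value is within
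$$
O\Big(k\sqrt{\log|\mathcal F|\,\log d\,\log M}\,/\epsilon\Big)\le O\Big(k^{3/2}\log d\,\sqrt{\log M}\,/\epsilon\Big)
$$
of the optimum. The exponential mechanism gives $O(k^2\log d/\epsilon)$. In the range of Theorem 8, no feasibility constraint makes the worst case harder than plain top-$k$ by more than a constant factor.

**Sparse Vector on a Fixed Workload.** Let $f$ return the first $k$ of $d$ bounded statistical queries that reach a threshold, or all such queries if there are fewer. Then $B\le k\log(d+1)$, and Theorem 7 gives backward error
$$
\alpha=O\Big(\sqrt{k\log M}\,\log d\,\log(2+k\log d)/\epsilon\Big).
$$
Every reported query is at most $\alpha$ below the threshold, and every query skipped before halting is at most $\alpha$ above it. The usual pure DP bound is $O(k\log d/\epsilon)$. Our mechanism needs the queries in advance.

**Estimation in Any Metric.** Suppose that the range of an arbitrary statistic has an $r$-net $\mathcal Y$, and take $\ell_y(z)=\rho(z,y)$. If (4) holds, Theorem 6 estimates $q(D)$ with error $O(mb^{1/m}r)$ under $2^{m+2}\epsilon$-DP. If (4) fails, the proof of part 1 rules out error $r/2$ with probability $3/4$ under $(\epsilon/2)$-DP. Local covering numbers therefore determine the minimax error of pure DP estimation, up to factors in error and privacy that are subpolynomial in the metric entropy of the range.

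## 5 RELATED WORK

Four lines of work are closest to ours.

**Selection Mechanisms.** The Sparse Vector Technique is due to Dwork et al. (2009). Its Gaussian version was analyzed by Zhu and Wang (2020) and Lebensold et al. (2024). Under approximate DP, top-$k$ has error of order $\sqrt k$ per item by composition (Durfee and Rogers, 2019), and this is necessary (Steinke and Ullman, 2017). A general decision rule offers nothing to compose. The inverse sensitivity mechanism (Asi and Duchi, 2020) handles general rules at the cost of changing $O(B/\epsilon)$ records.

**Likelihood Envelopes.** The envelope in Algorithm 1 is McShane's (1934) extension formula applied to log-probabilities. Borgs et al. (2018) used this device to extend private algorithms. The closest earlier work is Fitzsimons (2026), who proved the square-root rate for pure DP query release conjectured by Nikolov and Ullman (2021). That proof takes the envelope of a private multiplicative weights transcript and bounds its mass by a Maurey argument; see also Zou (2026). We borrow the idea of controlling an envelope by covering nearby datasets. For a general statistic or decision rule, however, there is no multiplicative weights transcript to start from. What is new here is to envelope an exponential tilt, to accept an exponentially large total mass, and to use the result as the base measure for the next round.

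**Packing and Covering.** Packing lower bounds go back to Hardt and Talwar (2010) and Beimel et al. (2010). Part 1 of Theorem 6 is that argument, and Theorem 8 applies it to random queries in the manner of Hardt and Talwar. Earlier general upper bounds use a small global net (Blum et al., 2013), or a net with few points in each metric ball (Bun et al., 2019). Theorem 6 needs only few distinguishable values in each ball of *datasets*.

**Chaining.** Błasiok et al. (2019) used nested nets for private query release. Our warm-up applies that idea to the candidates. The sampling argument that produces our nets is Maurey's (Pisier, 1981).

## 6 CONCLUSION

We showed that local packing nearly determines the worst-case error of pure DP selection for every statistic. For statistical queries, every decision rule can be evaluated with an error that grows like the square root of its description length.

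Some questions remain open. We do not know whether the subpolynomial factors in Theorem 6, or the outer logarithm in Theorem 7, are necessary. The logarithm, and the choice of $m$ in Theorem 6, are forced by the doubling of the privacy parameter in each round. Our mechanisms are offline and inefficient. Finally, the bounds for statistical queries improve on the exponential mechanism only when $\log d\log M$ is small compared with $B$, a limitation that Theorem 8 shows to be inherent in pure DP.

## A PROOFS FROM SECTION 3

We use the symmetrization inequality twice. It states that if $w_1,\dots,w_s$ are independent copies of a random vector $w$, then in any seminorm
$$
\mathbb E\Big\|\sum_j(w_j-\mathbb Ew)\Big\|\le2\,\mathbb E\Big\|\sum_j\sigma_jw_j\Big\|.
$$

### A.1 Linear Losses

*Proof of Theorem 3.* Let $\|y\|_*=\max_x|\langle v_x,y\rangle|$ and $L=\log(2M)\log(2d+1)$.

Each $y\in\mathcal Y$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_d\}$. By symmetrization and the sub-Gaussian maximal inequality, some average of $s$ such vectors is within $2\sqrt{2\log(2M)/s}$ of $y$ in $\|\cdot\|_*$. There are at most $(2d+1)^s$ such averages. Taking $s=\lceil8\cdot4^j\log(2M)\rceil$ gives a partition $\Pi_j$ of $\mathcal Y$ into cells of diameter at most $2^{1-j}$, with $\log|\Pi_j|\le9\cdot4^jL$.

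Let $J\ge0$ be the least integer with $4^JL\ge B$. Replace $\Pi_{J+1}$ by the partition into singletons, which satisfies the same size bound.

Start from $S_0=\mathcal Y$, which has diameter at most $2$. For $j=0,\dots,J$, choose $S_{j+1}$ among the nonempty intersections $S$ of $S_j$ with cells of $\Pi_{j+1}$, with probability proportional to
$$
\exp\Big(\epsilon_j2^{j-1}\max_{y\in S}\langle q(D),y\rangle\Big),\qquad \epsilon_j=\frac\epsilon4\,2^{(j-J)/2}.
$$
Output the element of $S_{J+1}$.

Adding or removing a record changes all the maxima at step $j$ by amounts that lie in a single interval of length $2^{1-j}$. So step $j$ is $\epsilon_j$-BR. Since $\sum_j\epsilon_j\le\epsilon$, the mechanism is $\epsilon$-DP by basic composition.

By part 2 of Lemma 2, the best value in the current set drops at step $j$ by $O(2^{-j}\log|\Pi_{j+1}|/\epsilon_j)$ in expectation. If $J\ge1$, these terms sum to $O(2^JL/\epsilon)$, and $2^J<2\sqrt{B/L}$. If $J=0$, the only term is $O(B/\epsilon)$, and $B\le\sqrt{BL}$. In both cases the error is $O(\sqrt{BL}/\epsilon)$. ∎

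### A.2 One Round of the Iterated Envelope

*Proof of Lemma 5.* We drop the index $j$ from $Q,P,G,\lambda,\kappa,\eta$.

*Privacy.* The uniform mechanism is $0$-BR. Inductively $Q$ has full support, so $0<P_D(y)\le G_D(y)\le1$. By the triangle inequality, $\log G_D(y)$ changes by at most $\lambda+\kappa$ between neighbors. Part 1 of Lemma 2, with a uniform base measure, shows that $Q^{j+1}$ is $2(\lambda+\kappa)$-BR.

*Mass of the envelope.* Fix $D$. For $z\in E$, define the distribution
$$
P^{z}(y)=\Big(\sum_{y'}\frac{Q_D(y')}{Q_D(y)}\,e^{\eta(\ell_y(z)-\ell_{y'}(z))}\Big)^{-1}.
$$
The same formula with $Q_{D'}$ and $q(D')$ in place of $Q_D$ and $z$ gives $P_{D'}(y)$. Comparing the two sums term by term, using (1) and the Lipschitz property, yields
$$
P_{D'}(y)\le e^{\lambda\operatorname{dist}(D,D')+2\eta\rho(q(D'),z)}\,P^z(y). \tag{5}
$$

For an integer $i\ge1$, let $g_i(y)$ be the supremum defining $G_D(y)$ restricted to the datasets with $(i-1)/\kappa\le\operatorname{dist}(D,D')\le i/\kappa$. Set $g_i=0$ if there are none. Then $G_D\le\sum_ig_i$.

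We bound $g_i$ in two ways. First, $g_i(y)\le e^{1-i}$. Second, if $N(i/\kappa,r_i)$ is finite, choose a set $Z_i$ of at most that many centers whose balls of radius $r_i$ cover the values $q(D')$ of these datasets. By (5),
$$
g_i(y)\le e^{1-i}\,e^{2\eta r_i}\sum_{z\in Z_i}P^z(y).
$$
Each $P^z$ has total mass one. Summing the better of the two bounds over $y$ and applying (3) gives $\sum_yg_i(y)\le e^{w+1-i/2}$. Hence
$$
\sum_yG_D(y)\le e^w\sum_{i\ge1}e^{1-i/2}<4.2\,e^w.
$$

*Accuracy.* Let $A=\{y:\operatorname{err}_D(y)\le a+(h+1)/\eta\}$. Tilting by the loss is the same as tilting by $\operatorname{err}_D$, so part 2 of Lemma 2 gives $P_D(A)\ge1-1/e$. Since $G_D\ge P_D$,
$$
Q^{j+1}_D(A)\ge\frac{1-1/e}{4.2\,e^w}\ge e^{-w-2}.\qquad∎
$$

### A.3 Packing Is Nearly Tight

*Proof of Theorem 6, part 1.* Suppose that (4) fails at $R$, and let $n=\min\{N(R,r),|\mathcal Y|\}$. Then $n>e^{\epsilon R}$, so $n\ge2$. For some $D$, the set in Definition 4 cannot be covered by fewer than $n$ balls of radius $r$. We can therefore greedily choose $D_1,\dots,D_n$ within distance $R$ of $D$ whose statistics are pairwise more than $r$ apart.

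Identify $n$ of the candidates with $1,\dots,n$ and set $\ell_i(z)=\rho(z,q(D_i))$. Give any remaining candidates the loss $\ell_1+2r$. On $D_i$, every output other than $i$ has error greater than $r$. If an $(\epsilon/2)$-DP mechanism had $Q_{D_i}(i)\ge3/4$ for all $i$, then
$$
1\ge\sum_iQ_D(i)\ge\tfrac34\,n\,e^{-\epsilon R/2}>\tfrac34\sqrt n>1,
$$
a contradiction. ∎

*Proof of Theorem 6, part 2.* Run Algorithm 1 with
$$
\kappa_j=\kappa=2\epsilon,\qquad\eta_j=\frac{b^{1-(j+1)/m}}{2r}.
$$
By (4) with $R=i/\kappa$, condition (3) holds with $r_i=r$ and $w=b^{1-(j+1)/m}$.

By Lemma 5, $Q^j$ is $(a_j,h_j)$-accurate, where $a_0=0$, $h_0=B$, and
$$
a_{j+1}=a_j+\frac{h_j+1}{\eta_j},\qquad h_{j+1}=b^{1-(j+1)/m}+2.
$$
We have $h_j+1\le4b^{1-j/m}$ for all $0\le j\le m$, so $a_{j+1}-a_j\le8b^{1/m}r$. Thus $Q^m$ is $(a,3)$-accurate with $a=8mb^{1/m}r$. It is also $(2^{m+1}-2)\kappa$-BR.

For the final step, let
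$$
s_D(y)=\min\{\operatorname{dist}(D,D'):\operatorname{err}_{D'}(y)\le a\}.
$$
Discard the candidates for which no such $D'$ exists. This does not depend on $D$, and it preserves both (1) and accuracy. Sample $y$ with probability proportional to $Q^m_D(y)e^{-\kappa s_D(y)}$.

The score $s$ has sensitivity one, so by Lemma 2 the result is $2^{m+1}\kappa$-BR, and hence $2^{m+2}\epsilon$-DP. Put $t=\log(1/\beta)$. Since $Q^m_D(s_D=0)\ge e^{-3}$, Lemma 2 also gives $s_D(y)\le(3+t)/\kappa$ with probability at least $1-\beta$. On this event, $\operatorname{err}_{D'}(y)\le a$ for some $D'$ within distance $(3+t)/\kappa$ of $D$.

It remains to compare $D'$ with $D$. Let $R_0=\lfloor1/\kappa\rfloor$, which is at least $1/(2\kappa)$ because $\kappa\le1$. Since $e^{\epsilon R_0}<2\le|\mathcal Y|$, condition (4) forces $N(R_0,r)=1$. So the statistic moves by at most $2r$ over any $R_0$ steps, and
$$
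\rho(q(D),q(D'))\le2r\Big\lceil\frac{3+t}{\kappa R_0}\Big\rceil\le2r(7+2t).
$$
The error is a $2$-Lipschitz function of the statistic. Therefore $\operatorname{err}_D(y)\le a+(28+8t)r$. ∎

### A.4 The Square-Root Rate

**Lemma 9** (Maurey). For a statistical query satisfying (2), $N(R,2TR/\sqrt s)\le(2M+1)^s$ for all $R>0$ and all integers $s\ge1$.

*Proof.* If $\operatorname{dist}(D,D')\le R$, then $q(D')-q(D)$ is a sum of at most $R$ terms of the form $\pm v_x$. Let $w$ equal each term with probability $1/R$, and zero otherwise. Then $R\,\mathbb Ew=q(D')-q(D)$. For independent copies $w_1,\dots,w_s$, symmetrization and (2) give
$$
\mathbb E\Big\|q(D')-q(D)-\frac Rs\sum_jw_j\Big\|\le\frac{2TR}{\sqrt s}.
$$
Hence the at most $(2M+1)^s$ points $q(D)+\frac Rs\sum_jw_j$, with each $w_j$ equal to $0$ or to some $\pm v_x$, are the centers of a cover. ∎

*Proof of Theorem 7.* Put $t=\log(1/\beta)$. Each loss $\ell_y(q(D))$ has sensitivity at most $T$. If $B\le\mu$, tilt the uniform distribution with $\eta=\epsilon/(2T)$. By Lemma 2 this is $\epsilon$-DP with error at most $2T(B+t)/\epsilon$, and $B\le\sqrt{B\mu}$.

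Now assume $b:=B/\mu>1$. Define
$$
u_j=b\cdot4^{1-2^j},\qquad s_j=\lceil u_j\rceil.
$$
Then $u_0=b$ and $u_j/\sqrt{u_{j+1}}=2\sqrt b$. Let $m\ge1$ be the least integer with $u_m\le1$. Since $u_{m-1}>1$, we have $2^m<2+\log_2b$. Run Algorithm 1 with
$$
\kappa_j=\frac\epsilon7\,2^{j/2-m},\qquad\eta_j=\frac{\kappa_j\sqrt{s_{j+1}}}{8T}.
$$
Then sample $y$ with probability proportional to $Q^m_D(y)\exp\big(-\epsilon\,\ell_y(q(D))/(4T)\big)$.

*Privacy.* We have
$$
\lambda_m=\sum_{j<m}2^{m-j}\kappa_j\le\frac\epsilon7\sum_{j\ge0}2^{-j/2}<\frac\epsilon2.
$$
The final tilt adds $\epsilon/2$ by Lemma 2, so the mechanism is $\epsilon$-DP.

*Accuracy.* In round $j$, take $r_i=2Ti/(\kappa_j\sqrt{s_{j+1}})$. Then $2\eta_jr_i=i/2$, and Lemma 9 gives (3) with $w=\mu s_{j+1}$. By Lemma 5, $Q^j$ is $(a_j,h_j)$-accurate, where $a_0=0$, $h_0=B$, $a_{j+1}=a_j+(h_j+1)/\eta_j$ and $h_{j+1}=\mu s_{j+1}+2$.

For $j<m$ we have $u_j>1$. Together with $\mu\ge1$, this gives $h_j+1\le4\mu s_j\le8\mu u_j$. Therefore
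$$
a_{j+1}-a_j\le\frac{64\,T\mu\,u_j}{\kappa_j\sqrt{u_{j+1}}}=\frac{128\,T\sqrt{B\mu}}{\kappa_j}.
$$
Since $\sum_j1/\kappa_j\le24\cdot2^m/\epsilon$,
$$
a_m\le\frac{3072\,T\sqrt{B\mu}\,(2+\log_2b)}{\epsilon}.
$$
Finally $s_m=1$, so $h_m\le3\mu\le3\sqrt{B\mu}$. By Lemma 2, the output has error at most $a_m+4T(3\sqrt{B\mu}+t)/\epsilon$ with probability at least $1-\beta$. ∎

### A.5 The Lower Bound

*Proof of Theorem 8.* We take $C$ large, so that $d$ and $M$ are large. Set
$$
p=\Big\lfloor\frac{\log d}5\Big\rfloor,\qquad b=\Big\lceil\frac k{\log M}\Big\rceil,\qquad s=pb,\qquad a=\frac{p\sqrt b}2.
$$
Then $p\ge(\log d)/10$, $b\le2k/\log M$ and $s\log M\le k\log d$. Draw all entries $v_x(i)$ as independent uniform signs. For a $k$-set $y\subseteq[d]$ and a set $A$ of records, write
$$
W(y,A)=\sum_{x\in A}\sum_{i\in y}v_x(i).
$$
Call a set $S$ of $s$ records *rich* if $\max_yW(y,S)\ge ka$. Say that $y$ *serves* $S$ if $W(y,S)\ge ka/2$.

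*Most sets are rich.* By the Paley–Zygmund inequality and symmetry, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32$. Split a fixed $S$ into $p$ blocks of size $b$. Then each coordinate of $q(S)$ is at least $a$ with probability at least $(3/32)^p\ge d^{-1/2}$, independently across coordinates. Since $\sqrt d\ge\sqrt C\,k$, the set $S$ is rich with probability at least $0.95$. By Markov's inequality, with probability at least $3/4$ over the signs, at least $80\%$ of all $s$-sets are rich.

*A uniform bound.* By Hoeffding's inequality and a union bound, except with probability $\sum_{u\ge1}e^{-2u}<1/4$, all $y$ and all $A$ with $|A|=u\ge1$ satisfy
$$
W(y,A)\le\sqrt{2ku\big(k\log d+u\log(e^3M/u)\big)}. \tag{6}
$$
Fix signs for which (6) holds and at least $80\%$ of the $s$-sets are rich.

*Each output serves few sets.* Fix $y$. Let $\tau=ka/(4s)=k/(8\sqrt b)$ and $H=\{x:W(y,\{x\})>\tau\}$. If $|H|>k\log d$, then (6) with $A=H$ gives
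$$
\frac{\log M}{256}\le\frac{\tau^2}{2k}\le4+\log\frac M{|H|}.
$$
Otherwise $|H|\le\sqrt M$. In both cases $|H|/M\le e^4M^{-1/256}$.

If $y$ serves $S$, then $W(y,S\cap H)\ge ka/2-s\tau=ka/4$. Put $u=|S\cap H|\le s$. We have $u\log(e^3M/u)\le2s\log M\le2k\log d$, so (6) implies
$$
u\ge\frac{a^2}{96\log d}=\frac{ps}{384\log d}\ge\frac s{3840}.
$$
A uniformly random $s$-set is therefore served by $y$ with probability at most
$$
2^s\big(e^4M^{-1/256}\big)^{s/3840}\le M^{-c_1s},
$$
for a universal $c_1>0$ and $M$ large.

*Packing.* Let $g=\lfloor c_1\log M/(2\epsilon)\rfloor$, which is at least $c_1\log M/(4\epsilon)$ for $M$ large. Let $D_S$ contain $g$ copies of each record of $S$. It is at distance $gs$ from the empty dataset, on which the output does not depend on $S$. By group privacy, for a uniformly random $S$, the output on $D_S$ serves $S$ with probability at most $e^{\epsilon gs}M^{-c_1s}\le0.1$.

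So with probability at least $0.7$, the set $S$ is rich and is not served. On this event the output falls short of the optimum by at least
$$
\frac{gka}2=\Omega\Big(\frac{\log M}\epsilon\cdot k\cdot\log d\cdot\sqrt{\frac k{\log M}}\Big).
$$
The shortfall is never negative, so averaging over $S$ gives a dataset with the claimed expected error. ∎
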